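# SGD at the Edge of Stability: Chaos at Large Batch Sizes, Synchronization at Smaller Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Kolomvaki and Kyrillidis (2026) describe stochastic gradient descent (SGD) at the Edge of Stability by a noisy oscillator, the *stochastic predicted dynamics*. They couple SGD to it, batch by batch, for $O(1/\epsilon)$ steps, where $1/\epsilon$ is the time scale of one self-stabilization cycle. They also derive a sharpness gap $\Delta S$. We ask whether the mini-batches keep determining the oscillation after many cycles, or whether tiny errors take over.

The answer depends on the gap itself, through $\gamma=\Delta S/\sqrt\alpha$, where $\alpha$ is the progressive sharpening coefficient. We prove that the top Lyapunov exponent of the oscillator is asymptotic to $K\gamma^{1/3}$, with $K>0$, as $\gamma\to0$. When there is no noise along the sharpness gradient, it is asymptotic to $-1/\gamma$ as $\gamma\to\infty$. Thus weak gradient noise creates chaos and strong noise removes it. Both conclusions transfer to discrete SGD. In the chaotic phase, nearby runs with identical mini-batches separate in $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ steps, and we identify the constant. In the synchronizing phase, the coupling lasts for $\epsilon^{-1-c}$ steps. No stationarity or mean-field assumption is used.

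## 1 Introduction

**Motivation.** Gradient descent with step size $\eta$ typically drives the sharpness $S$, the top Hessian eigenvalue, to $2/\eta$ (Cohen et al., 2021). Damian et al. (2023) explained why it stays there: an oscillation along the top eigenvector and the sharpness regulate each other in a cycle. Liao et al. (2026) added mini-batch noise to this cycle. Under stationarity and decorrelation assumptions, they found that it lowers the mean sharpness by

$$\Delta S=\frac{\eta\beta\sigma_u^2}{4\alpha}.$$

Here $\beta$ measures the stabilizing force and $\sigma_u^2$ is the noise variance along the top eigenvector.

**Problem Statement.** The gap is an average, but the coupling theorem of Liao et al. is pathwise: given the noise, it predicts each rise and fall of the sharpness. It covers a bounded number of cycles, because its proof allows errors to grow by a constant factor per cycle. In the noiseless limiting system all oscillations are periodic and errors grow only linearly, so this restriction might seem technical.

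> *Do self-stabilization cycles driven by the same mini-batches stay in step, and how does the answer depend on the batch size?*

**Main Contributions.**

1. **Chaos at Large Batch Size (Section 4.1).** When $\Delta S\ll\sqrt\alpha$, perturbations grow at a rate per step asymptotic to
$$K\,(\eta^4\beta\sigma_u^2/4)^{1/3}.$$
This is proportional to $b^{-1/3}$ in the batch size $b$, and $\alpha$ drops out. We give a formula for $K$.

2. **Synchronization at Smaller Batch Size (Section 4.1).** When $\Delta S\gg\sqrt\alpha$ and there is no noise along the sharpness gradient, perturbations decay at a rate per step asymptotic to $4\alpha^2/(\beta\sigma_u^2)$.

3. **The Coupling Horizon (Section 4.2).** For discrete SGD on smooth losses, we find the separation time in the chaotic phase. There the coupling theorem can fail after logarithmically many cycles. In the synchronizing phase we extend it to polynomially many cycles.

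## 2 Preliminaries

**Setup.** SGD is the iteration $\theta_{t+1}=\theta_t-\eta(\nabla L(\theta_t)+\xi_t(\theta_t))$, where the $\xi_t$ are i.i.d. centered random vector fields. Two runs *share their mini-batches* if they use the same fields $\xi_t$.

**Landscape quantities.** Fix $\theta^\star$ with $S(\theta^\star)=2/\eta$, Hessian $H$ and unit top eigenvector $u$. At $\theta^\star$, write $\nabla S=\nabla^3L(u,u)=\kappa u+\nabla S^\perp$ with $\nabla S^\perp\perp u$. Set

$$\alpha=-\langle\nabla L,\nabla S\rangle,\quad \beta=\|\nabla S^\perp\|^2,\quad w=\nabla S^\perp/\sqrt\beta,\quad \delta=\sqrt{2\alpha/\beta},\quad \epsilon=\eta\sqrt\alpha .$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(u,w)$. Let $\sigma_u^2$ and $\sigma_w^2$ be the variances of $\xi_t(\theta^\star)$ along $u$ and $w$.

**Predicted dynamics.** Put $x_t=\langle u,\theta_t-\theta^\star\rangle$ and $y_t=\langle\nabla S^\perp,\theta_t-\theta^\star\rangle$. The frozen-coefficient predicted dynamics of Liao et al. start at $(x_0,y_0)$ and follow

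$$
\begin{aligned}
\hat x_{t+1}&=-(1+\eta\hat y_t)\hat x_t-\tfrac\eta2\kappa\hat x_t^2-\eta\langle u,\xi_t(\theta_t)\rangle,\\
\hat y_{t+1}&=\hat y_t+\eta(\alpha-\tfrac\beta2\hat x_t^2)-\eta\langle\nabla S^\perp,\xi_t(\theta_t)\rangle.
\end{aligned}\tag{1}
$$

**The oscillator.** Take $X=(-1)^tx_t/\delta$, $Y=y_t/\sqrt\alpha$ and slow time $s=\epsilon t$. The diffusion corresponding to (1) is

$$dX=XY\,ds+\sqrt{2\gamma}\,dW^1,\qquad dY=(1-X^2)\,ds+\sqrt{2\gamma r}\,dW^2,\tag{2}$$

with independent Brownian motions and

$$\gamma=\Delta S/\sqrt\alpha,\qquad r=2\sigma_w^2/\sigma_u^2.\tag{3}$$

Appendix E makes this correspondence precise. Note that $\gamma\propto1/b$, while $r$ does not depend on $b$.

The case $r=0$ is the one simulated by Liao et al. It also arises whenever $Hw=0$ and the noise lies in the range of $H$. In this case (2) is a stochastic Nosé–Hoover thermostat, with the known invariant law $N(0,1)\otimes N(-\gamma,1)$ (Jones and Leimkuhler, 2011). So $\gamma$ is the gap measured in standard deviations of the sharpness.

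**The noiseless cycles.** The drift $F(x,y)=(xy,1-x^2)$ conserves

$$I=xG,\qquad G=e^{-(x^2+y^2)/2}.$$

This is a signed exponential of the energy found by Damian et al. The extreme values $\pm I_*=\pm e^{-1/2}$ are attained at the *centers* $(\pm1,0)$. The function $-\log|I|$ is strictly convex and proper on each half-plane. Hence each level $\{I=i\}$ with $0<|i|<I_*$ is one periodic orbit. Write $T(i)$ for its period and $\langle f\rangle_i$ for the time average of $f$ over it.

## 3 Three Regimes of Sensitivity

This section is heuristic.

*Regime 1: No noise.* Split a perturbation into a timing error $p$ and an amplitude error $m$. The amplitude error is conserved. The period depends on the amplitude, so on average $\dot p=-(T'/T)m$, and $p$ grows linearly.

*Regime 2: Weak noise.* Two runs with a timing error receive the same kick at different points of the cycle. It changes their amplitudes by different amounts, so $dm\approx\sqrt\gamma\,p\,dW$. Each error now feeds the other. Over a time $s$ the loop multiplies $p$ by about $\sqrt\gamma\,s^{3/2}$, which gives a growth rate $\gamma^{1/3}$.

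*Regime 3: Strong noise, with $r=0$.* Now $Y\approx-\gamma$, and $X$ is a fast Ornstein–Uhlenbeck process of variance $\gamma/|Y|$. There is no cycle whose timing could be lost. The averaged equation $\dot Y=1-\gamma/|Y|$ contracts at rate $1/\gamma$.

## 4 Main Theoretical Results

### 4.1 The Lyapunov Exponent

Let $\Phi_s$ be the solution map of (2) for a fixed noise path.

**Lemma 1 (Existence).** *For $\gamma>0$ and $r\ge0$, equation (2) has a unique invariant law $\mu$. For $\mu$-almost every $z$, the limit*
$$\lambda(\gamma,r)=\lim_{s\to\infty}s^{-1}\log\|D\Phi_s(z)\|$$
*exists almost surely. It is a deterministic, continuous function of $(\gamma,r)$.*

Define $\Delta_r=\partial_x^2+r\partial_y^2$ and

$$D_1(i)=\langle\Delta_rI\rangle_i,\quad D_2(i)=\langle I_x^2+rI_y^2\rangle_i,\quad g=G^2\big[y^2(1+x^2)^2+rx^2(1-x^2)^2\big].$$

Let $\varpi$ be the probability density on $(0,I_*)$ proportional to $D_2^{-1}\exp\int D_1/D_2$. The proof shows that this function is integrable.

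**Theorem 1 (Chaos and Synchronization).**

*(i) For every $r\ge0$,*
$$\lim_{\gamma\to0}\frac{\lambda(\gamma,r)}{\gamma^{1/3}}=K(r):=c_*\int_0^{I_*}\left(\frac{2\,T'(i)^2\langle g\rangle_i}{T(i)^2}\right)^{1/3}\varpi(i)\,di\in(0,\infty),$$
*where $c_*=\pi/(2^{1/3}3^{1/6}\Gamma(1/3)^2)\approx0.29$.*

*(ii) As $\gamma\to\infty$, $\lambda(\gamma,0)=-\gamma^{-1}+O(\gamma^{-2})$.*

The proofs are in Appendices A–C. By continuity, the exponent changes sign as the batch size varies, both for $r=0$ and for all sufficiently small $r>0$.

Since $\operatorname{div}F=y$, the two exponents sum to $-\gamma$ when $r=0$. The sharpness gap is therefore the rate at which the oscillator contracts area. At large batch sizes it stretches lengths at the much greater rate $K\gamma^{1/3}$.

### 4.2 The Coupling Horizon of SGD

Consider a family of problems with $\epsilon\to0$. The dimension, $\eta$ and all implied constants are fixed.

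**Assumption 1 (Landscape).** On the unit ball about $\theta^\star$, $L$ is $C^4$ with bounded derivatives. At the single point $\theta^\star$:

- $0\preceq H\preceq2/\eta$, and the top eigenvalue is simple.
- $\langle\nabla L,u\rangle=0$, $\|\nabla L\|=O(\epsilon^2)$ and $\beta\asymp1$.
- $Hw=0$, $\kappa=O(\epsilon)$, and $\|\nabla^3L(v,v')\|=O(\epsilon)$ for unit vectors $v,v'\perp u$.

**Assumption 2 (Noise and Initialization).** The $C^1$ norm of $\epsilon^{-3/2}\xi_t$ on that ball is uniformly sub-Gaussian. The ratios (3) converge to $\gamma\in(0,\infty)$ and $r\in[0,\infty)$. Finally, $\|\theta_0-\theta^\star\|=O(\delta)$.

Assumption 1 is a one-point version of the regularity, non-worst-case and frozen-coefficient conditions of Liao et al. We add $H\succeq0$, but do not need the other eigenvalues to be small. Assumption 2 is their largest permitted noise scale and corresponds to $b\asymp\epsilon^{-3}$. "Large" and "smaller" batches refer to the constant in this relation. Write $\lambda=\lambda(\gamma,r)$.

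**Theorem 2 (Separation Time).** *Let Assumptions 1–2 hold with $\lambda>0$. For all $a,\iota>0$ there is $\rho>0$ with the following property. Let two runs share their mini-batches, with $\theta_0'-\theta_0\in\operatorname{span}(u,w)$ of norm $\asymp\epsilon^a\delta$. Let $t_{\rm sep}$ be the first even time at which $\|\Pi(\theta_t'-\theta_t)\|\ge\rho\delta$. Then, with probability tending to one,*
$$\frac{a-\iota}{\lambda}\,\frac{\log(1/\epsilon)}{\epsilon}\le t_{\rm sep}\le\frac{a+\iota}{\lambda}\,\frac{\log(1/\epsilon)}{\epsilon}.$$

**Theorem 3 (Long Coupling).** *Let Assumptions 1–2 hold with $\sigma_w=0$ and $\lambda<0$. For all $a,\iota>0$ there is $c>0$ such that, with probability tending to one, for all $t\le\epsilon^{-1-c}$,*
$$|x_t-\hat x_t|+|y_t-\hat y_t|\le\epsilon^{1-\iota}\delta.$$
*Likewise, a second run sharing the mini-batches, with $\|\theta_0'-\theta_0\|=O(\epsilon^a\delta)$, satisfies*
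$$\|\Pi(\theta_t'-\theta_t)\|\le\epsilon^{a-\iota}\delta\,\big(e^{\lambda\epsilon t/2}+\epsilon^{1/4}\big).$$

Both theorems are proved in Appendices D–E. Theorem 3 nearly retains the $O(\epsilon\delta)$ accuracy of Liao et al. over a polynomially longer time. In the chaotic phase no such extension holds.

**Corollary (Loss of Coupling).** *Suppose $\lambda(\gamma,0)>0$. There are problems satisfying Assumptions 1–2, with $\sigma_w=0$, in which $|x_t-\hat x_t|+|y_t-\hat y_t|$ reaches order $\delta$ within $O(\epsilon^{-1}\log\epsilon^{-1})$ steps, with probability tending to one.*

*Proof.* Take $\eta=1$, $\theta^\star=0$, noise $\pm2\sqrt{\gamma\epsilon^3}\,u$, and
$$L_0(x,y,z)=(1+y/2)x^2-\epsilon^2(y+z).$$
In the first two coordinates, SGD on $L_0$ is exactly (1).

Start at $\theta_0=(c_0\delta,0,0)$ for a constant $c_0>0$. Let $L=L_0+\epsilon^{12}\chi((\theta-\theta_0)/\epsilon^3)$, where $\chi$ is smooth, supported in the unit ball, and $\nabla\chi(0)=u$. The added term is bounded in $C^4$ and vanishes near $\theta^\star$, so it leaves (1) unchanged. It moves the first SGD step by $\epsilon^9$. Afterwards $z\ge\epsilon^2$, so it never acts again. Apply Theorem 2 to $L_0$ from time 1, with $a=8$. ∎

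## 5 Related Work

**Edge of Stability.** The pathwise couplings of Damian et al. (2023) and Liao et al. (2026) last $O(1/\epsilon)$ steps. Later work studies averaged behavior through moment equations (Schmid and Murray, 2026), formal multiple-scale expansions (Berthier, 2026) and averaging principles (Triggiano, 2026). Our question concerns the joint motion of two runs, which these averages do not determine.

**Chaos in Training.** Kwok et al. (2025) document the sensitivity of training to small perturbations. Tuci et al. (2026) treat SGD as a random dynamical system, argue that the Edge of Stability is a chaotic regime, and derive generalization bounds from one-step expansion rates. We know of no earlier determination of the Lyapunov exponent of stochastic self-stabilization. Theorem 1 shows that recurrent crossings of $2/\eta$ are compatible with either sign.

**Shear-Induced Chaos.** The mechanism of Regime 2 is classical. The rescaling is due to Pinsky and Wihstutz (1988), and the constant $c_*$ to Ariaratnam and Xie (1990). The closest precedent for Theorem 1(i) is Baxendale and Goukasian (2002), who obtained this power law for planar Hamiltonian systems. Our local averaging step follows their idea. Chemnitz and Engel (2023) and Baxendale (2023) treat the Hopf normal form.

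Our drift is Hamiltonian only on each half-plane, in the coordinate $\log|x|$. The noise carries the process across $x=0$, which lies at infinite energy, and for $r>0$ we have no formula for the invariant law. Lemmas 3 and 4 supply the global estimates that this requires. The design of the Lyapunov function in Lemma 2 follows Herzog (2018). Passing from an exponent to two-point motion through a corrector goes back to Baxendale and Stroock (1988).

## 6 Conclusion

The ratio $\Delta S/\sqrt\alpha$ controls whether the mini-batch sequence predicts the self-stabilization cycle. A small gap comes with chaos at a rate proportional to $b^{-1/3}$. Without noise along the sharpness gradient, a large gap comes with synchronization.

The SGD results concern one eigenvalue at the edge and take $\epsilon\to0$ at fixed $\gamma$. We have not tested them on networks. We do not prove that the sign change is unique, or determine the strong-noise sign for general $r$.

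## Appendix A. Proof of Lemma 1

In Appendices A–D, $z=(x,y)$ is the state of (2). Set
$$R=(1+x^2+y^2)^{1/2},\qquad P=R(1+x^2).$$

Tangent vectors carry the norm $\|v\|^2=v_1^2+v_2^2/2$, which is the parameter-space norm divided by $\delta$. Write $v=\|v\|(\cos\phi,\sqrt2\sin\phi)$. The variational equation $\dot v=DF(z)v$ becomes

$$\frac{d}{ds}\log\|v\|=Q:=y\cos^2\phi,\qquad \dot\phi=-\sqrt2x-y\sin\phi\cos\phi.\tag{4}$$

The generator of $(z,v)$ is $\mathcal L=\mathcal L_0+\gamma\Delta_r$, where $\mathcal L_0=F\cdot\nabla_z+(DFv)\cdot\nabla_v$.

We use Echeverría's theorem (Ethier and Kurtz, Theorem 4.9.17): for a non-explosive diffusion with smooth coefficients, a probability measure that annihilates $\mathcal Lf$ for all $f\in C_c^\infty$ is invariant.

**Lemma 2 (Confinement).** *Let $\gamma$ and $r$ be bounded above, and put $\ell=\log(e+1/\gamma)$. There is a smooth function $V$ with*

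$$R^2/4\le V\le2R^2+C\ell,\qquad \mathcal LV\le-P/8+C\ell^3\mathbf 1_{R\le C\ell},$$
$$\gamma V_x^2\le CP,\qquad |V_y|\le C(R+\ell).$$

*For fixed $\gamma$, its derivatives grow polynomially and $|\nabla^2V|=O(R)$.*

*Proof.* Since $\mathcal L_0R=y/R$, the function $V_0=R^2+Ry/2$ satisfies
$$\mathcal L_0V_0\le2y+R-Rx^2/2.$$
Its second derivatives are bounded.

Let $\chi$ increase smoothly from $0$ on $y\le1$ to $1$ on $y\ge2$. Put $q=yx^2/\gamma$ and $\psi=\chi(y)\log(1+q)$, with $\psi=0$ for $y\le1$. Then

$$(xy\,\partial_x+\gamma\partial_x^2)\psi=2\chi y\,\frac{1+q^2}{(1+q)^2}\ge\chi y.$$

Also $\gamma\psi_x^2\le|y|$ and $|\psi|+|\psi_y|+|\psi_{yy}|\le C(\ell+\log R)$.

Take $V=V_0-4\psi+C\ell$. From $2y-4\chi y\le8-2|y|$ and $R\le1+|x|+|y|$ we get
$$\mathcal LV\le-P/4+C(1+x^2)(\ell+\log R).$$
This gives the drift bound. The other bounds follow directly from the formulas. ∎

Lemma 2 gives non-explosion and the existence of an invariant law. It also gives $\mathcal LV^n\le-c_nR^{2n-1}+C_n\ell^{2n+1}$. Hence every invariant law satisfies

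$$\mathbb ER^{2n-1}\le C_n\ell^{2n+1}.\tag{5}$$

In particular, $\mathbb E\mathcal Lf=0$ for smooth $f(z,\phi)$ with polynomially bounded derivatives.

Let $X_0$ be the drift of $(z,\phi)$. The fields
$$\partial_x,\qquad[\partial_x,X_0]=y\partial_x-2x\partial_y-\sqrt2\partial_\phi,\qquad[\partial_x,[\partial_x,X_0]]=-2\partial_y$$
span everywhere. By Hörmander's theorem, both $z$ and $(z,\phi)$ are strong Feller, and their invariant laws have densities.

For $r>0$, ellipticity makes $\mu$ unique. For $r=0$, the Gaussian invariant law has full support in a connected space. Together with the strong Feller property, this gives uniqueness.

By (4) and (5), Oseledets' theorem applies. It defines $\lambda$, and shows that all directions except at most one grow at rate $\lambda$. Start $(z,\phi)$ from any invariant law $\nu$, independently of the future noise. Since $\nu$ has a density, the exceptional direction is almost surely avoided. Birkhoff's theorem now gives

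$$\lambda=\int Q\,d\nu\quad\text{for every invariant }\nu.\tag{6}$$

Along a convergent sequence of parameters, (5) gives tightness and uniform integrability. Every weak limit is invariant by Echeverría's theorem, so (6) gives continuity. ∎

## Appendix B. Proof of Theorem 1(i)

Fix $r$ and let $\gamma$ be small. Put
$$\tau=\gamma^{1/3},\qquad J=(I^2+M\gamma)^{1/2},\qquad\mathcal O=\{0<|I|<I_*\},$$
where the constant $M\ge1$ is chosen below. Expectations are stationary. We first control the invariant law, then construct a norm that changes at rate $O(\tau)$, and finally average.

### B.1 The Invariant Law

**Lemma 3.** *For every $n$, $\mathbb E[R^nJ^{-3/4}]\le C_n$ uniformly in small $\gamma$. Every weak limit of $\mu$ as $\gamma\to0$ is a probability measure on $\mathcal O$.*

*Proof.* Since $\mathcal L_0I=0$, every smooth $f$ satisfies

$$\mathbb E\big[f''(I)(I_x^2+rI_y^2)+f'(I)\Delta_rI\big]=0.\tag{7}$$

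Choose $f''(i)=(i^2+M\gamma)^{-5/12}$ and $f'(0)=0$. Then $|f'(I)|\le6$, so $\mathbb E[J^{-5/6}I_x^2]\le C$. On $\{R\le3\}$, either $|x|\le1/2$ and $I_x\ge c$, or $|I|\ge c$. Therefore
$$\mathbb E[J^{-5/6};R\le3]\le C.$$

To spread this bound along the orbits, take $f_0=-y/R^2$. Then
$$\mathcal L_0f_0=\frac{x^4+x^2y^2+y^2-1}{R^4}\ge\frac1{2R^2}-C\mathbf 1_{R\le3}.$$
The derivatives of $I$ decay faster than any power of $R$, and $J^2\ge M\gamma$. So
$$|\gamma\Delta_r(J^{-5/6}f_0)|\le C(\sqrt\gamma+M^{-1})J^{-5/6}R^{-2}.$$
Fix $M$ large. The identity $\mathbb E\mathcal L(J^{-5/6}f_0)=0$ gives $\mathbb E[J^{-5/6}R^{-2}]\le C$.

This bounds the contribution to $\mathbb E[R^nJ^{-3/4}]$ from the set where $R^{n+2}\le C_nJ^{-1/12}$. That set contains $\{I^2\ge M\gamma\}$, because there $J\le CRe^{-R^2/2}$. On its complement, $J\asymp\sqrt\gamma$ and $R$ exceeds a positive power of $1/\gamma$. By (5), this part contributes $o(1)$.

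The bound gives tightness and excludes limiting mass on $\{I=0\}$. Identity (7) passes to the limit. In it, take $f'(i)=\chi_0((I_*-i)/s)$, where $\chi_0$ is a bump equal to $1$ near $0$. Near $(1,0)$ we have $|\nabla I|^2\le C(I_*-I)$, so dominated convergence applies as $s\to0$. Only the mass at $(1,0)$ remains, multiplied by $\Delta_rI(1,0)\ne0$. This mass is therefore zero. The other center is symmetric. ∎

### B.2 An Adapted Norm

Define

$$m=dI(v),\qquad \omega=(\|F\|^2+\tau^2)^{-1/2},\qquad k=J^{-1/3}(I_*^2-I^2+\tau^2)^{-1/2},$$
$$A=\omega\|v\|,\qquad q=km/\tau,\qquad N=(A^2+q^2)^{1/2}.$$

For fixed $\gamma$, $\log(N/\|v\|)$ is a smooth function of $(z,\phi)$ with polynomially bounded derivatives. By (6),

$$\lambda=\mathbb E\,\mathcal L\log N.\tag{8}$$

**Lemma 4.** *Everywhere, $|\mathcal L\log N|\le C\tau R^CJ^{-2/3}$.*

*Proof.* We have $\mathcal L_0q=0$, and by (4),
$$\mathcal L_0\log A=y\big(v_1^2/\|v\|^2-\omega^2F_1^2\big).$$
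The bracket is at most $|\sin\angle(v,F)|+\tau^2\omega^2$ in absolute value. Since $dI=G\,(F_2,-F_1)$, we also have $|m|=\sqrt2\,G\|F\|\|v\||\sin\angle(v,F)|$. It follows that

$$|\mathcal L_0\log N|\le|y|\left[\min\Big(1,\frac{\tau\omega}{kG\|F\|}\Big)+\tau^2\omega^2\right].\tag{9}$$

Let $\partial$ denote $\partial_x$ or $\partial_y$ at fixed $v$. Then

$$|\partial^2\log N|\le C\,\frac{|\partial A|^2+|\partial q|^2}{N^2}+\frac{|\partial^2A|+|\partial^2q|}{N}.\tag{10}$$

Below, $j\in\{1,2\}$. In all regions $|\partial^jm|\le C\|v\|$.

*In a small fixed neighborhood of a center.* Let $d$ be the distance to the center, and $d_\tau=(d^2+\tau^2)^{1/2}$. Here
$$\|F\|\asymp d,\quad |y|\le Cd,\quad |m|\le Cd\|v\|,\quad \omega\asymp k\asymp d_\tau^{-1}.$$
So (9) is $O(\tau)$.

Next, $|\partial^j\omega|+|\partial^jk|\le Cd_\tau^{-1-j}$ and $\|v\|\le Cd_\tau N$. Thus $|\partial^jA|+|\partial^jq|\le C\tau^{-j}N$. By (10), $\gamma|\Delta_r\log N|\le C\tau$.

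*Away from the centers.* Here
$$c\le\|F\|\le CR^2,\quad k\asymp J^{-1/3},\quad |\partial^jk|\le CkJ^{-j},\quad \|v\|\le CR^2N.$$
Hence $|\partial^jA|+|\partial^jq|\le CR^C(J^{-1}+k/\tau)^jN$. Using $\gamma\le J^2$ in (10),
$$\gamma|\Delta_r\log N|\le CR^C\big(\gamma J^{-2}+\tau J^{-2/3}\big)\le C\tau R^CJ^{-2/3}.$$

For (9), it remains to bound $\min(1,C\tau J^{1/3}/G)$. If $G\ge\sqrt\gamma$, then $J\le CRG$, so the second entry is at most $CR\tau J^{-2/3}$. Otherwise $J\le CR\sqrt\gamma$, and the first entry obeys the same bound. ∎

By Lemmas 3 and 4, $\tau^{-1}\mathcal L\log N$ is bounded in $L^{9/8}$, and so is uniformly integrable.

### B.3 Averaging

On $\mathcal O$, let $p=\langle F,v\rangle/\|F\|^2$. Then $(p,m)$ are linear coordinates for $v$. The field $F$ solves the noiseless variational equation and has coordinates $(1,0)$. Therefore $\mathcal L_0p=a(z)m$ for a smooth function $a$.

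For the noiseless flow, differentiating $\Phi_{T(I(z))}(z)=z$ gives $D\Phi_Tv=v-T'mF$. Hence
$$\langle a\rangle_i=-T'(i)/T(i).$$

Differentiating $dI(F)=0$ shows that the coefficients of $p$ in $\partial_xm$ and $\partial_ym$ are
$$g_1=-Gy(1+x^2),\qquad g_2=-Gx(1-x^2).$$
Note that $g_1^2+rg_2^2=g$.

In the coordinates $(z,p,q)$, the two derivatives at fixed $v$ become $\tau^{-1}kg_jp\,\partial_q$ plus fields that are locally bounded, with their derivatives, uniformly in $\gamma$. Let $k_0(I)$ be the value of $k$ at $\gamma=0$. On smooth functions, locally uniformly,

$$\mathcal L=F\cdot\nabla_z+\tau\mathcal A_z+O(\tau^2),\qquad \mathcal A_z=\frac a{k_0}\,q\,\partial_p+k_0^2\,g\,p^2\partial_q^2.\tag{11}$$

Let $\vartheta$ be the projective angle of $(p,q)$. Take any subsequential limit $\nu_0$ of the stationary laws of $(z,\vartheta)$. We identify it in three steps.

1. Test (11) on compactly supported $f(z,\vartheta)$. This gives $\int F\cdot\nabla_zf\,d\nu_0=0$. So, given $(I,\vartheta)$, the point $z$ is distributed by normalized time along its orbit.

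2. The limit of (7) now says that the law $\bar\mu$ of $I$ solves $(D_2\bar\mu)'=D_1\bar\mu$ on $(0,I_*)$, where $D_2>0$. By the symmetry $x\mapsto-x$ and Lemma 3, $|I|$ has density $\varpi$.

3. Test (11) on compactly supported $f(I,\vartheta)$ and divide by $\tau$. For almost every $i$, the conditional law of $\vartheta$ given $I=i$ is then invariant for the angle of

$$dp=\frac{\langle a\rangle_i}{k_0}\,q\,ds,\qquad dq=k_0\sqrt{2\langle g\rangle_i}\;p\,dW.\tag{12}$$

Clearly $\langle g\rangle_i>0$. The period $T$ is analytic on $(0,I_*)$, being a transversal return time of an analytic flow. It is unbounded, since $\dot y\le1$ and the orbit reaches $y=\pm\sqrt{2\log(I_*/i)}$. So $\langle a\rangle_i\ne0$ for almost every $i$.

For such $i$, the angular noise in (12) vanishes only at $p=0$, where the drift does not. The angle is thus hypoelliptic. As in (6), each of its invariant laws computes the top exponent of (12).

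Ariaratnam and Xie proved that $dp=q\,ds$, $dq=p\,dW$ has top exponent $c_*$; see also Baxendale (2023, Section 3.2). By scaling, (12) has top exponent $c_*(2\langle a\rangle_i^2\langle g\rangle_i)^{1/3}$.

Finally, $\log N=\frac12\log(p^2+q^2)+\tau^2f_\gamma(z,\vartheta)$, with $f_\gamma$ locally bounded in $C^2$. By (11),
$$\tau^{-1}\mathcal L\log N\longrightarrow\mathcal A_z\tfrac12\log(p^2+q^2)$$
locally uniformly over $\mathcal O$. Uniform integrability shows that the limit is $\nu_0$-integrable, and lets us pass to the limit in (8). Conditioning on $I$ gives $\lambda/\tau\to K(r)<\infty$. The integrand defining $K(r)$ is positive almost everywhere, and the limit does not depend on the subsequence. ∎

## Appendix C. Proof of Theorem 1(ii)

Let $r=0$, so that $x$ and $\tilde y=y+\gamma$ are standard Gaussians. Put $k=\cos^2\phi$ and $j=\sin\phi\cos\phi$, so $j^2=k(1-k)$. By (4),

$$\mathcal Lk=2j(\sqrt2x+yj),\qquad \mathcal L(xj)=2(1-k)xyj+\sqrt2(1-2k)x^2.\tag{13}$$

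Call a quantity *negligible* if it is $O(\gamma^{-n})$ for every $n$.

*Step 1: $j$ is small.* Test stationarity on an antiderivative of $(k(1-k))^{n-1}$. This gives
$$\gamma\,\mathbb Ej^{2n}=\mathbb E[\tilde yj^{2n}]+\sqrt2\,\mathbb E[xj^{2n-1}].$$
The first term on the right is at most $\frac\gamma2\mathbb Ej^{2n}$ plus a negligible quantity. Hölder's inequality gives $\|j\|_{L^{2n}}=O(1/\gamma)$ for every $n$.

Outside an event of negligible probability, we therefore have $|j|\le\gamma^{-3/4}$ and $|x|,|\tilde y|\le\gamma^{1/4}$. Also $\min(k,1-k)\le2j^2$ always.

*Step 2: $k$ is near $0$ rather than $1$.* Let $\chi(k)$ increase smoothly from $0$ on $[0,1/4]$ to $1$ on $[1/2,1]$. By Step 1, expectations containing $\chi'$ are negligible.

On the good event, $\chi>0$ implies $1-k\le2j^2$, and hence $|(1-k)xyj|\le C/\gamma$. Test stationarity on $xj\chi$ and on $x^2\chi$, using (13) and $\mathcal Lx^2=2yx^2+2\gamma$. Up to negligible errors,
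$$\mathbb E[x^2\chi]\le C\gamma^{-1}\mathbb E\chi,\qquad \mathbb E\chi\le2\,\mathbb E[x^2\chi].$$
So $\mathbb E\chi$ is negligible, and $\|k\|_{L^n}=O(\gamma^{-2})$ for every $n$.

*Step 3: Evaluation.* Taking expectations in (13) gives
$$\mathbb E[yj^2]=-\sqrt2\,\mathbb E[xj],\qquad 2\gamma\,\mathbb E[xj]=\sqrt2+O(\gamma^{-1}).$$
Since $k=j^2+k^2$, formula (6) yields
$$\lambda=\mathbb E[yj^2]+\mathbb E[yk^2]=-\gamma^{-1}+O(\gamma^{-2}).\qquad∎$$

## Appendix D. Growth Along Approximate Trajectories

Convergence to (2) on bounded time intervals would not suffice for Theorems 2–3. We need an estimate that holds over long times.

Fix $\gamma$ and $r$. Put $h=2\epsilon$ and $\Lambda=\log(1/\epsilon)$. Let $Z_n$ be adapted, with $Z_0$ bounded, and let $n_*$ be a stopping time. Suppose that for $n<n_*$ we have $R(Z_n)\le R_0\le\Lambda$ and

$$Z_{n+1}=Z_n+hF(Z_n)+\sqrt h\,\zeta_n+O(h^{5/4}).\tag{14}$$

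Here $\zeta_n$ is independent of the past, centered and bounded by $C\Lambda$. Its covariance is $2\gamma\operatorname{diag}(1,r)+o(1)$ as $\epsilon\to0$. Set $B=1$ if its second component vanishes identically, and $B=R_0$ otherwise.

**Lemma 5.** *For small $\epsilon$, the following hold.*

*(a) The probability that $V(Z_n)\ge A$ for some $n\le\min(n_*,s/h)$ is at most $C(1+s)/A$. If $B=1$, it is at most $C(1+s)e^{-p_0A}$, for a constant $p_0>0$.*

*(b) For every $\iota>0$ there are $\rho_0,C_1>0$ as follows. Fix $m$. Suppose that $v_n\neq0$ is adapted and that, for $m\le n<n_*$,*
$$\|v_{n+1}-v_n-hDF(Z_n)v_n\|\le\rho_0h\|v_n\|.$$
*Then, with probability at least $1-2e^{-A}$, for all $m\le n\le n_*$,*
$$\Big|\log\frac{\|v_n\|}{\|v_m\|}-\lambda h(n-m)\Big|\le\iota h(n-m)+C_1\big(V(Z_m)+BA\big).$$

*Proof.* Before $n_*$, every polynomial in $R$ and $\zeta_n$ is bounded by a power of $\Lambda$. All Taylor remainders below are therefore $o(h)$.

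(a) By Lemma 2, the increment of $V$ has conditional mean at most $h(C-P/16)$ and conditional second moment at most $ChBP$. So $V(Z_n)-Chn$ is a supermartingale up to $n_*$. If $B=1$, so is $e^{p_0V(Z_n)}-Chn$ for small $p_0$. Optional stopping gives both bounds.

(b) We first construct a corrector. For either sign, let
$$f=\pm(Q-\lambda)+24\,\mathcal LV+\iota'P-\iota,$$
where $0<\iota'\le1$ and $\iota'\int P\,d\mu\le\iota/2$. This function tends to $-\infty$ as $R\to\infty$. By (6), its mean under every invariant law is at most $-\iota/2$.

All these laws have marginal $\mu$. So for large $M'$, the means of $\tilde f=\max(f,-M')$ are at most $-\iota/4$. The function $\tilde f$ extends continuously to the one-point compactification of the $(z,\phi)$ space. Probability measures there form a compact convex set, and the minimax theorem gives
$$\inf_{\psi\in C_c^\infty}\max\,(\tilde f+\mathcal L\psi)=\max_\nu\inf_{\psi\in C_c^\infty}\int(\tilde f+\mathcal L\psi)\,d\nu.$$

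By Echeverría's theorem, the inner infimum is $-\infty$ unless $\nu$ is a mixture of an invariant law and the point mass at infinity. The right side is thus negative. So for some $\psi\in C_c^\infty$, the function $U=24V+\psi$ satisfies
$$\pm(Q-\lambda)+\mathcal LU\le\iota-\iota'P\quad\text{everywhere}.$$

Now let $\phi_n$ be the angle of $v_n$, and put
$$M_n=\pm(\log\|v_n\|-\lambda hn)-\iota hn+U(Z_n,\phi_n).$$
For small $\rho_0$, its increment has conditional mean at most
$$h\big(-\iota'P+C\rho_0+o(1)P\big)\le-h\iota'P/2.$$
Its conditional second moment is at most $ChBP$, because $U_x^2\le CP$ and $U_y^2\le CR_0P$.

Hence $\exp(c'M_n/B)$ is a supermartingale up to $n_*$, for a small constant $c'>0$. Apply the maximal inequality for each sign, and use $-C\le U\le CV$. ∎

## Appendix E. Proofs of Theorems 2 and 3

### E.1 Reduction of SGD

Replacing $L,\xi_t$ by $\eta L,\eta\xi_t$, we may take $\eta=1$. We also take $\theta^\star=0$. Fix $0<c\le1/10$ and consider $t=O(\epsilon^{-1-c})$.

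Condition each $\xi_t$ on $\|\xi_t\|_{C^1}\le\epsilon^{3/2}\Lambda$. This preserves independence. It changes the law of the run, and the noise mean and covariance, by less than any power of $\epsilon$. We absorb the resulting mean into the errors below.

**One step.** Assumption 1 and the symmetry of $\nabla^3L$ give
$$\nabla L(\theta)=\nabla L(0)+H\theta+xy\,u+\tfrac12x^2\nabla S^\perp+\mathcal R(\theta).$$
Here $\mathcal R(0)=0$ and $\|D\mathcal R\|\le C(\epsilon\|\theta\|+\|\theta\|^2)$.

On the ball $\|\theta\|\le\epsilon^{1-2c}$, the coordinates $X=x/\delta$ and $Y=y/\epsilon$ therefore update by

$$
\begin{aligned}
X&\mapsto-(1+\epsilon Y)X-\delta^{-1}\langle u,\xi_t(\theta_t)\rangle+O(\epsilon^{2-6c}),\\
Y&\mapsto Y+\epsilon(1-X^2)-\sqrt2\,\delta^{-1}\langle w,\xi_t(\theta_t)\rangle+O(\epsilon^{2-6c}).
\end{aligned}\tag{15}
$$

The predicted dynamics obey the same equations while they stay in that ball.

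**Staying in the ball.** Let $\Pi^\perp=\mathrm{Id}-\Pi$. The component $\theta^\circ=\Pi^\perp\theta$ satisfies
$$\theta^\circ_{t+1}=(\mathrm{Id}-H)\theta^\circ_t-\Pi^\perp\xi_t(0)+O(\epsilon^2).$$
Since $\|\mathrm{Id}-H\|\le1$, Hoeffding's inequality and a union bound give, with probability tending to one,
$$\|\theta_t^\circ\|\le C\big(\epsilon+t\epsilon^2+\epsilon^{3/2}\sqrt t\,\Lambda^2\big)=O(\epsilon^{1-c})$$
up to the first exit from the ball. So as long as $R\le\Lambda$, the run and its $O(\delta)$-neighborhood stay inside the ball. The stopping times below tacitly also stop if this estimate fails.

**Two steps.** Let $Z_n=(X,Y)$ at time $2n$. Replacing $\xi_t(\theta_t)$ by $\xi_t(0)$ in (15) costs $O(\epsilon^{3/2-2c}\Lambda)$. Composing two steps gives (14), with
$$\sqrt h\,\zeta_n=\delta^{-1}\Big(\langle u,\xi_{2n}(0)-\xi_{2n+1}(0)\rangle,\ -\sqrt2\,\langle w,\xi_{2n}(0)+\xi_{2n+1}(0)\rangle\Big).$$
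The two components are uncorrelated, and (3) gives the required variances.

**Differences.** For two runs sharing their mini-batches, put
$$v_n=Z_n'-Z_n,\qquad v_n^\circ=\Pi^\perp(\theta'_{2n}-\theta_{2n})/\delta.$$
The maps $\mathcal R$ and $\xi_t$ are $O(h^{5/4})$-Lipschitz on the ball. The intermediate state is $(-X,Y)+O(\sqrt\epsilon\Lambda)$. The two leading Jacobians multiply to

$$\begin{pmatrix}-1-\epsilon Y&\epsilon X\\2\epsilon X&1\end{pmatrix}\begin{pmatrix}-1-\epsilon Y&-\epsilon X\\-2\epsilon X&1\end{pmatrix}=\mathrm{Id}+hDF(Z_n)+O(\epsilon^2R^2).$$

So, while both differences are bounded,

$$
\begin{aligned}
v_{n+1}&=(\mathrm{Id}+hDF(Z_n)+hE_n)v_n+O(h^{5/4}\|v_n^\circ\|),\\
\|v_{n+1}^\circ\|&\le\|v_n^\circ\|+Ch^{5/4}(\|v_n\|+\|v_n^\circ\|),
\end{aligned}\tag{16}
$$

where $\|E_n\|\le C(\|v_n\|+h^{1/4})$. If $Z'$ is instead the predicted trajectory, the first line holds with its last term replaced by $O(\epsilon^{2-6c})$.

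### E.2 Proof of Theorem 2

We may assume $\iota<\min(a,1/10)$. Take $\rho_0$ from Lemma 5(b) with tolerance $\iota\lambda/(4a)$. Choose $\rho<1$ so small that $\|v_n\|\le\rho$ implies $\|E_n\|\le\rho_0/2$ for small $\epsilon$.

Let $n_*$ be the first time at which one of the following holds:
$$\|v_n\|\ge\rho,\qquad \|v_n^\circ\|>\|v_n\|,\qquad R(Z_n)>\Lambda^{3/4},\qquad hn\ge2a\Lambda/\lambda.$$

By Lemma 5(a), the third alternative has probability $O(\Lambda^{-1/2})$. Apply Lemma 5(b) with $m=0$, $R_0=\Lambda^{3/4}$ and $A=\Lambda^{1/8}$. With probability tending to one,

$$\big|\log\|v_n\|+a\Lambda-\lambda hn\big|\le\tfrac34\iota\Lambda\qquad(n\le n_*).\tag{17}$$

Since $\lambda>0$, this gives $\|v_m\|\le\epsilon^{-2\iota}\|v_n\|$ for $m\le n\le n_*$. Summing the second line of (16) from $v_0^\circ=0$,
$$\|v_n^\circ\|\le Ch^{1/4}\Lambda\epsilon^{-2\iota}\|v_n\|=o(\|v_n\|).$$
This excludes the second alternative. The fourth contradicts (17), because $\|v_{n_*}\|\le2\rho$.

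Thus $t_{\rm sep}=2n_*$ and $\log\|v_{n_*}\|=O(1)$. Since $hn_*=\epsilon t_{\rm sep}$, (17) gives the claim. ∎

### E.3 Proof of Theorem 3

We may assume $\iota<\min(a,1/2)$. Take $C_1$ from Lemma 5(b) with tolerance $|\lambda|/2$. Here $B=1$. Choose $\iota_1>0$, and then $c>0$, so that
$$C_1(\iota_1+2c)<\iota/4,\qquad c<p_0\iota_1,\qquad 6c<\iota/4.$$

First let $v_n$ be the difference from the predicted trajectory. Stop when
$$hn\ge\epsilon^{-c},\qquad V(Z_n)>\iota_1\Lambda,\qquad\text{or}\qquad\|v_n\|>\epsilon^{1-\iota}.$$
By Lemma 5(a), the second alternative has probability $O(\epsilon^{p_0\iota_1-c})\to0$.

Let $\Psi_{m,n}$ be the ordered product of the matrices $\mathrm{Id}+hDF(Z_j)+hE_j$ over $m\le j<n$. Apply Lemma 5(b), with $A=2c\Lambda$, to both columns of $\Psi_{m,n}$ for each multiple $m$ of $\lceil1/h\rceil$. There are $O(\epsilon^{-c})$ such $m$, so the total failure probability is $O(\epsilon^c)$.

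Before stopping, $R=O(\sqrt\Lambda)$. Any other starting time therefore costs a factor $e^{O(\sqrt\Lambda)}$. With probability tending to one,

$$\|\Psi_{m,n}\|\le\epsilon^{-\iota/4}e^{\lambda h(n-m)/2}\qquad(m\le n\le n_*).\tag{18}$$

Since $v_0=0$, summing the errors with (18) gives
$$\|v_n\|\le C\epsilon^{-\iota/4}h^{-1}\epsilon^{2-6c}\le C\epsilon^{1-\iota/2}.$$
So the third alternative does not occur. This proves the first claim at even times.

For two SGD runs, replace the third alternative by $\|v_n\|+\|v_n^\circ\|>\epsilon^{a-\iota}$. The proof of (18) is unchanged. Let $D$ and $D^\circ$ be the maxima of $\|v_n\|$ and $\|v_n^\circ\|$ over $n\le n_*$. By (16) and (18),

$$\|v_n\|\le C\epsilon^{-\iota/4}\big(\epsilon^ae^{\lambda hn/2}+h^{1/4}D^\circ\big),\qquad D^\circ\le C\epsilon^a+Ch^{1/4}\epsilon^{-c}(D+D^\circ).$$

Since $\iota/4+c<1/4$, these give $D^\circ=O(\epsilon^a)$ and $D=O(\epsilon^{a-\iota/4})$. Again the third alternative does not occur, and the bound on $\|v_n\|$ gives the second claim at even times.

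In both cases, one further step multiplies the difference by at most $1+o(1)$ and adds an error of the size already allowed. This covers the odd times. ∎
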